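# A short proof of asymptotic normality for robust kernel and nearest-neighbor estimators under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two central limit theorems of Boente and Fraiman (1990) for local M-estimators with estimated scale, computed from α-mixing data with symmetric errors. Their hypotheses are kept or weakened, except that two conditions used tacitly in their proof are made explicit: the local sample size tends to infinity, and the kernel has a finite first moment. The first is forced by their statements, and without the second both statements are false.

*Key words and phrases.* M-estimators, kernel weights, nearest neighbors, estimated scale, α-mixing.

## 1. Introduction

Let $\{(X_t,Y_t):t\ge1\}$ be a strictly stationary sequence in $\mathbb R^p\times\mathbb R$. The aim is to estimate, at a fixed point $x$, the center $g(x)$ of the law of $Y_t$ given $X_t=x$. Autoregression is the case in which $X_t$ consists of the last $p$ responses. Write $M_{t,t'}$ for the σ-algebra generated by the pairs with indices from $t$ to $t'$. Following Rosenblatt (1956), the sequence is α-mixing if there are numbers $\alpha(j)\to0$ such that

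$$|P(A\cap B)-P(A)P(B)|\le\alpha(j),\qquad A\in M_{1,t},\quad B\in M_{t+j,\infty}.$$

Given a kernel $K$, a score function $\psi$, a bandwidth $H>0$ and a scale $S>0$, the local M-estimate is the root $\theta$ of

$$\sum_{t=1}^T K\Big(\frac{X_t-x}{H}\Big)\,\psi\Big(\frac{Y_t-\theta}{S}\Big)=0. \tag{1.1}$$

It may be defined arbitrarily if all the weights vanish. The kernel estimate $g_T(x)$ uses a nonrandom bandwidth $h_T$ and a scale estimate $s_T(x)$. The nearest-neighbor estimate $\hat g_T(x)$ uses a scale estimate $\hat s_T(x)$ and the distance $H_T$ from $x$ to the $k_T$th closest of $X_1,\dots,X_T$.

For independent data, kernel M-estimates were studied by Härdle (1984) and, with estimated scale, by Härdle and Tsybakov (1988). Robinson (1984) treated α-mixing data with known scale. Boente and Fraiman (1990), cited below as BF, obtained the limit laws of both $g_T(x)$ and $\hat g_T(x)$ for α-mixing data and any consistent scale estimate. Versions for functional covariates appear in Attouch and Benchikh (2012) and Attouch, Kaid and Louhab (2019).

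The proof in BF starts from two central limit theorems of Robinson (1983). It removes the estimated scale by a tightness criterion in $C[0,1]$ and expands the score to second order. For nearest neighbors it also expands the kernel to second order and invokes a separate central limit theorem for $H_T$. We know of no later, simpler proof of these two theorems.

The proof below needs none of those steps and treats both estimates at once. Its only outside ingredients are the covariance inequality for bounded mixing variables and Lindeberg's theorem for independent variables. It combines three devices, each with a history.

1. By monotonicity, the distribution function of the estimate is determined by the sign of (1.1) at a nonrandom value of $\theta$. This is the argument of Huber (1964).

2. Two telescoping identities compare the characteristic function of that sum with the one for independent terms, without blocking. This is a form of the dependent Lindeberg method of Rio (1995), Dedecker (1998) and Coulon-Prieur and Doukhan (2000). The first identity is essentially Lemma 3 of Bardet, Doukhan, Lang and Ragache (2008). El Machkouri (2011) also telescopes over the past, in a longer argument for density estimates under a stronger mixing rate.

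3. The effect of a random bandwidth and scale is written as an integral of derivatives, each of which has bounded variance. Martins-Filho and Saraiva (2012), building on Boente and Fraiman (1995), did this for the bandwidth of a linear smoother.

What is new is the combination, in which a single covariance estimate controls the limit law, the estimated scale and the nearest-neighbor distance.

Section 2 states the theorems and compares their hypotheses with those of BF. Section 3 contains the proofs and a counterexample.

## 2. Asymptotic distribution

The assumptions are as follows.

**A1.** $\psi$ is odd, bounded, strictly increasing and continuously differentiable, and $\psi_1(y)=y\psi'(y)$ is bounded. In particular, $\psi'$ is bounded.

**A2.** Given $X_t=v$, the response $Y_t$ is distributed as $g(v)+s(v)\varepsilon$. Here $s(v)>0$, $\varepsilon$ has a continuous symmetric distribution function $F_0$, and $E\psi'(\varepsilon)\ne0$. The function $s$ is continuous at $x$, $|g(v)-g(x)|\le C|v-x|$ for all $v$, and $g'(x,u)=\lim_{r\downarrow0}(g(x+ru)-g(x))/r$ exists for all $u$.

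**A3.** The sequence is α-mixing, and $N\sum_{j>N}\alpha(j)\to0$ as $N\to\infty$.

**A4.** $X_t$ has a density $f$ that is continuous and positive at $x$. For some constant $M$, either

- (a) $(X_t,X_{t+j})$ has a density bounded by $M$ for every $j\ge1$, or
- (b) this holds for every $j>p$, and $X_t=(Z_{t-1},\dots,Z_{t-p})$, $Y_t=Z_t$ for a real process $\{Z_t\}$.

**A5.** $K$ is a bounded probability density with $\int|u|K(u)\,du<\infty$.

**A6.** $Th_T^p\to\infty$ and $h_TT^{1/(p+2)}\to\beta\in[0,\infty)$.

**A7.** $K$ is continuously differentiable, and $K_1(u)=u\cdot\nabla K(u)$ is bounded and integrable.

**A8.** $k_T\to\infty$ and $k_T^{1/p}T^{1/(p+2)-1/p}\to\beta\kappa^{1/p}$ with $\beta\in[0,\infty)$, where $\kappa$ is $f(x)$ times the volume of the unit ball.

Put

$$\mu=\beta^{1+p/2}\int g'(x,u)K(u)\,du,\qquad \sigma^2=\frac{s^2(x)\int K^2(u)\,du}{f(x)}\cdot\frac{E\psi^2(\varepsilon)}{(E\psi'(\varepsilon))^2}.$$

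**Theorem 1.** *If A1 to A6 hold and $s_T(x)\to s(x)$ in probability, then*

$$(Th_T^p)^{1/2}\big(g_T(x)-g(x)\big)\to_w N(\mu,\sigma^2).$$

**Theorem 2.** *If A1 to A5, A7 and A8 hold and $\hat s_T(x)\to s(x)$ in probability, then*

$$k_T^{1/2}\big(\hat g_T(x)-g(x)\big)\to_w N(\kappa^{1/2}\mu,\ \kappa\sigma^2).$$

**Remark 2.1.** These are the conclusions of Theorems 1 and 2 of BF, whose sample starts at $t=p+1$, an immaterial difference. Their hypotheses H1 to H11 give ours, apart from the conditions discussed in Remark 2.2.

- H1 and H2 give A1. Indeed, $\psi''(y)=O(|y|^{-2-\eta})$ for some $\eta>0$, so $\psi'$ has a limit at infinity. The limit is zero because $\psi$ is bounded, and hence $\psi'(y)=O(|y|^{-1-\eta})$.
- H3 and H9 give A2, H4 is A3, and H5 and H6 give A4.
- H7, H8, H10(a) and H11 give A5, A6, A7 and A8, respectively.

We do not need their assumption that the estimates are consistent, second derivatives of $\psi$ or $K$, or a Hölder condition on $s$.

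**Remark 2.2.** Two conditions above are missing from the printed statements in BF.

The first is $Th_T^p\to\infty$, or $k_T\to\infty$ for Theorem 2, which is automatic if $\beta>0$. It is assumed in their Lemma 3, and it loses no case: a consistent estimate cannot have a nondegenerate limit under a normalization that stays bounded along a subsequence.

The second is $\int|u|K(u)\,du<\infty$. The dominated convergence step in their Lemma 2 requires it, and without it the integral defining $\mu$ can fail to exist even for linear $g$. Remark 3.1 shows that both printed theorems are false without it, even when $\mu=0$.

**Remark 2.3.** Under A7, the proof also gives Theorem 1 for any data-driven bandwidth whose ratio to $h_T$ tends to 1 in probability.

## 3. Proofs

Assumptions A1 to A5 are in force. The letter $C$ denotes constants that do not depend on $T$, the bandwidth or the lag. For complex variables, $\operatorname{Cov}(A,B)=E(AB)-EA\,EB$. If $A$ is $M_{1,t}$-measurable and $B$ is $M_{t+j,\infty}$-measurable, then

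$$|\operatorname{Cov}(A,B)|\le16\,\alpha(j)\|A\|_\infty\|B\|_\infty. \tag{3.1}$$

This is Theorem 17.2.1 of Ibragimov and Linnik (1971), applied to real and imaginary parts.

We may take $f$ bounded. Indeed, for every Borel set $D$ of finite volume $|D|$, A3 and A4 give

$$P(X_1\in D)^2=\lim_{j\to\infty}P(X_1\in D,\ X_{1+j}\in D)\le M|D|^2 .$$

In the first two lemmas, $L\ge0$ is a fixed bounded integrable function and $L_t=L((X_t-x)/h)$. Since $f$ is bounded, $EL_t$ and $EL_t^2$ are at most $Ch^p$.

**Lemma 1.** *Let $c_j(h)$ be the supremum of $|\operatorname{Cov}(A,B)|$ over all $t$, all $M_{1,t}$-measurable $A$ with $|A|\le L_t$, and all $M_{t+j,\infty}$-measurable $B$ with $|B|\le L_{t+j}$. Then $\sum_{j\ge1}c_j(h)=o(h^p)$ as $h\to0$.*

**Proof.** We have $c_j\le C\alpha(j)$ by (3.1), and also $c_j\le E(L_1L_{1+j})+(EL_1)^2$. The second bound is at most $Ch^{2p}$ at every lag where the joint density is bounded by $M$.

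This leaves the lags $j\le p$ under A4(b). There $Y_1$ is the $j$th coordinate of $X_{1+j}$, so either $|Y_1-x_j|\le\sqrt h$ or $|X_{1+j}-x|>\sqrt h$. Consequently,

$$h^{-p}E(L_1L_{1+j})\le C\int L(u)\,P\big(|Y_1-x_j|\le\sqrt h\ \big|\ X_1=x+hu\big)\,du+C\int_{|u|>h^{-1/2}}L(u)\,du .$$

The conditional probability is the $F_0$-mass of an interval of length $2\sqrt h/s(x+hu)\to0$. As $F_0$ is uniformly continuous, both integrals tend to 0 by dominated convergence. So $c_j=o(h^p)$ at these lags.

Now fix $\delta>0$ and split the sum at $N=\lceil\delta h^{-p}\rceil$. By A3,

$$h^{-p}\sum_{j\ge1}c_j\le o(1)+CNh^p+C\delta^{-1}N\sum_{j>N}\alpha(j)\longrightarrow C\delta .$$

Let $\delta\to0$. □

**Lemma 2.** *Let $W_t=w(X_t,Y_t)$ be real with $|W_t|\le L_t$, where $w$ may depend on $T$ and $h$. Put $n=Th^p$.*

(i) *There are $C$ and $h_0>0$, not depending on $w$ or $T$, such that $\operatorname{Var}\big(\sum_{t=1}^TW_t\big)\le Cn$ for $h\le h_0$.*

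(ii) *If $h=h_T\to0$, $n\to\infty$ and $h^{-p}EW_1^2\to\tau^2>0$, then $n^{-1/2}\sum_{t=1}^T(W_t-EW_t)\to_wN(0,\tau^2)$.*

**Proof.** The variance is at most $T(EL_1^2+2\sum_jc_j)$, so (i) follows from Lemma 1.

For (ii), fix $\omega\in\mathbb R$ and set

$$\xi_t=e^{i\omega W_t/\sqrt n}-1,\qquad \Pi_t=\prod_{r=1}^t(1+\xi_r),\qquad\phi=1+E\xi_1 ,$$

with $\Pi_0=1$. From $\Pi_t=\Pi_{t-1}(1+\xi_t)$ and $\Pi_{t-1}=1+\sum_{r<t}\Pi_{r-1}\xi_r$ we get

$$E\Pi_t-\phi\,E\Pi_{t-1}=\operatorname{Cov}(\Pi_{t-1},\xi_t)=\sum_{r<t}\operatorname{Cov}(\Pi_{r-1}\xi_r,\ \xi_t).$$

Since $|\Pi_{r-1}|=1$ and $|\xi_r|\le|\omega|L_r/\sqrt n$, the last sum has modulus at most $\omega^2n^{-1}\sum_jc_j$. Iterating over $t$, with $|\phi|\le1$, gives

$$|E\Pi_T-\phi^T|\le\omega^2h^{-p}\sum_{j\ge1}c_j\to0 .$$

Here $E\Pi_T$ is the characteristic function of $n^{-1/2}\sum_tW_t$, and $\phi^T$ is what it would be if the $W_t$ were independent. Centering multiplies both by the same factor of modulus 1, so it suffices to treat the independent case.

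In that case the centered, normalized terms are bounded by $Cn^{-1/2}\to0$. Their total variance is $h^{-p}\operatorname{Var}W_1$, which tends to $\tau^2$ because $EW_1=O(h^p)$. Lindeberg's theorem applies. □

From now on $h=h_T$ satisfies A6 and $n=Th^p$. Fix $z\in\mathbb R$, put $\theta_T=g(x)+z/\sqrt n$, and define for $a,b>0$

$$G_T(a,b)=\frac1{\sqrt n}\sum_{t=1}^TK\Big(\frac{X_t-x}{ah}\Big)\,\psi\Big(\frac{Y_t-\theta_T}{b\,s(x)}\Big).$$

Write $m_T(a,b)=EG_T(a,b)$ and $\bar G_T=G_T-m_T$.

**Lemma 3.** *For every nonrandom sequence $(a_T,b_T)\to(1,1)$,*

$$m_T(a_T,b_T)\to m:=(\mu-z)\,f(x)\,E\psi'(\varepsilon)/s(x).$$

**Proof.** Write $v=x+a_Thu$ and $d=g(v)-\theta_T$. By symmetry, $E\psi(c\varepsilon)=0$ for every $c$. Therefore

$$
\begin{aligned}
m_T(a_T,b_T)&=a_T^p\sqrt n\int K(u)f(v)\,E\Big[\psi\Big(\frac{s(v)\varepsilon+d}{b_Ts(x)}\Big)-\psi\Big(\frac{s(v)\varepsilon}{b_Ts(x)}\Big)\Big]du\\
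&=\frac{a_T^p}{b_Ts(x)}\int K(u)f(v)\,\sqrt n\,d\,\Big[\int_0^1E\psi'\Big(\frac{s(v)\varepsilon+yd}{b_Ts(x)}\Big)dy\Big]du .
\end{aligned}
$$

Since $\sqrt n\,h\to\beta^{1+p/2}$, A2 gives

$$\sqrt n\,d\to\beta^{1+p/2}g'(x,u)-z,\qquad|\sqrt n\,d|\le C(1+|u|).$$

The last bracket is bounded and tends to $E\psi'(\varepsilon)$ for each $u$. By A5, dominated convergence applies. □

**Lemma 4.** *Let $0<\delta\le\frac12$ and $I=[1-\delta,1+\delta]$. Under A7, for all large $T$,*

$$E\sup_{a,b\in I}|\bar G_T(a,b)-\bar G_T(1,1)|\le C\delta ,$$

*with $C$ independent of $\delta$. Without A7, the same holds with $a$ fixed at 1.*

**Proof.** Applied to $G_T$, the operator $-a\,\partial_a$ replaces $K$ by $K_1$, and $-b\,\partial_b$ replaces $\psi$ by $\psi_1$. These functions are bounded, so differentiation commutes with expectation.

Thus each of $\partial_a\bar G_T$, $\partial_b\bar G_T$ and $\partial_a\partial_b\bar G_T$ is $n^{-1/2}$ times a centered sum covered by Lemma 2(i), with bandwidth $ah$ and $L=C(K+|K_1|)$. For large $T$, each therefore has expected absolute value at most $C$, uniformly in $a,b\in[\frac12,\frac32]$.

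By the fundamental theorem of calculus, the supremum is at most

$$\int_I|\partial_a\bar G_T(a,1)|\,da+\int_I|\partial_b\bar G_T(1,b)|\,db+\int_I\!\int_I|\partial_a\partial_b\bar G_T(a,b)|\,da\,db .$$

Take expectations. If $a=1$, only the middle term is needed, and it does not involve $K_1$. □

**Proof of Theorems 1 and 2.** Let $(a_T,b_T)$ be random and tend to $(1,1)$ in probability, with $a_T=1$ unless A7 holds. Let $\tilde g_T$ solve (1.1) with $H=a_Th$ and $S=b_Ts(x)$. We show that

$$\sqrt n\,\big(\tilde g_T-g(x)\big)\to_wN(\mu,\sigma^2). \tag{3.2}$$

For $W_t=K((X_t-x)/h)\,\psi((Y_t-\theta_T)/s(x))$, dominated convergence gives

$$h^{-p}EW_1^2\to\tau^2:=f(x)\,E\psi^2(\varepsilon)\int K^2(u)\,du>0 .$$

So $\bar G_T(1,1)\to_wN(0,\tau^2)$ by Lemma 2(ii). By Lemma 4 and Markov's inequality, $\bar G_T(a_T,b_T)-\bar G_T(1,1)\to0$ in probability. Because Lemma 3 holds for every nonrandom sequence, it says that

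$$\lim_{\delta\to0}\ \limsup_{T\to\infty}\ \sup_{a,b\in I}|m_T(a,b)-m|=0 .$$

Hence $m_T(a_T,b_T)\to m$ in probability. Altogether,

$$G_T(a_T,b_T)\to_wN(m,\tau^2).$$

In particular $P(G_T(a_T,b_T)=0)\to0$, so with probability tending to 1 some weight in (1.1) is positive. On that event the left side of (1.1) is continuous and strictly decreasing in $\theta$, and it changes sign. The root is then unique, and $\tilde g_T\le\theta_T$ exactly when $G_T(a_T,b_T)\le0$. With $\Phi$ the standard normal distribution function,

$$P\big(\sqrt n(\tilde g_T-g(x))\le z\big)=P\big(G_T(a_T,b_T)\le0\big)+o(1)\to\Phi\Big(-\frac m\tau\Big)=\Phi\Big(\frac{z-\mu}{\sigma}\Big).$$

The last step uses $E\psi'(\varepsilon)>0$, which follows from A1 and A2. This proves (3.2).

Theorem 1 is the case $a_T=1$, $b_T=s_T(x)/s(x)$.

For Theorem 2, define $h$ by $k_T=\kappa Th^p=\kappa n$, so that A8 becomes A6. For fixed $a>0$, let $N_T(a)$ be the number of $t\le T$ with $|X_t-x|\le ah$. Then $EN_T(a)/k_T\to a^p$ by continuity of $f$ at $x$, and $\operatorname{Var}N_T(a)=O(k_T)$ by Lemma 2(i). By Chebyshev's inequality,

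$$P(H_T\le ah)=P(N_T(a)\ge k_T)$$

tends to 0 if $a<1$ and to 1 if $a>1$. So $H_T/h\to1$ in probability. Apply (3.2) with $a_T=H_T/h$ and $b_T=\hat s_T(x)/s(x)$, and multiply by $\kappa^{1/2}$. □

**Remark 3.1.** The first moment of $K$ is used only in the deterministic Lemma 3. For any kernel for which the conclusion of that lemma holds, the rest of the proof is unchanged. The following example shows that the moment condition cannot simply be omitted.

Take $p=1$, $x=0$ and independent observations, with $X_t$ uniform on $[-v_0,v_0]$, $v_0=e^{-e}$. Let $\varepsilon$ be standard normal, $\psi=\arctan$ and $s=s_T=\hat s_T\equiv1$. Let $k_T=\lceil T^{2/3}\rceil$ and $h=k_T/(\kappa T)$. Choose

$$K(u)\propto\frac1{(2+u^2)\log(2+u^2)},\qquad g(v)=\frac{|v|}{\sqrt{\log\log(1/|v|)}}\quad(0<|v|\le v_0),$$

with $g(0)=0$ and $g(v)=g(v_0)$ for $|v|>v_0$. Then $g$ is Lipschitz, and $K$, $uK'$ and $u^2K''$ are all $O(u^{-2}/\log|u|)$ at infinity. Hypotheses H1 to H11 of BF hold with $\beta>0$, and $g'(0,\cdot)=0$, so $\mu=0$.

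The function $\Psi(d)=E\psi(\varepsilon+d)$ is odd, strictly increasing and Lipschitz, and $\Psi(d)\ge cd$ on $[0,1]$ for some $c>0$. For some $c'>0$, uniformly in $a\in[\frac12,2]$,

$$
\begin{aligned}
m_T(a,1)&=a\sqrt n\int K(u)f(ahu)\,\Psi\big(g(ahu)-z/\sqrt n\big)\,du\\
&\ge\frac{c'\sqrt n\,h}{\sqrt{\log\log(1/h)}}\int_2^{v_0/(2h)}uK(u)\,du-C|z| .
\end{aligned}
$$

The last integral is of exact order $\log\log(1/h)$, and $\sqrt n\,h$ has a positive limit. So $m_T(a,1)\to\infty$ uniformly. On the other hand, $\bar G_T(a_T,1)$ is bounded in probability by Lemmas 2(i) and 4, both for $a_T=1$ and for $a_T=H_T/h$. Hence both normalized estimates tend to $+\infty$ in probability.

Both estimates are nevertheless consistent, as BF require. If $\theta_T$ is replaced by a constant $\theta\ne0$, Lemmas 2(i) and 4 still apply. They give $n^{-1/2}G_T(a_T,1)\to f(0)\Psi(-\theta)$ in probability, and this limit has the sign of $-\theta$.
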